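# Learning semilinear sets of arbitrary dimension via restricted queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact learning of semilinear subsets of $\mathbb N^k$ via subset and superset queries which are answered only by *yes* or *no*. Takada gave a procedure that is polynomial in the unary size of the target when both the dimension and the number of periods of each linear set are fixed. We prove that (1) every semilinear set can be identified in deterministic time polynomial in $k$ and in the *binary* size of its smallest representation with linearly independent periods; (2) under unary coding, either one of Takada's two restrictions already suffices for polynomial time; (3) if size is measured by arbitrary representations, no polynomial procedure exists, either in dimension 2 under binary coding or in variable dimension under unary coding.

## 1. Introduction

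The behavior of several models of parallel computation, among them equal matrix grammars and certain commutative grammars and Petri nets, is described by semilinear sets. Learning such a behavior therefore amounts to learning a finite union of linear subsets of $\mathbb N^k$.

Takada [20] studied this problem in Angluin's exact-learning model [2] with *restricted* subset and superset queries, which return no counterexamples. His general procedure takes exponential time. It is polynomial when the dimension $k$ is fixed, each linear set has at most a fixed number $t$ of periods, and numbers are coded in unary [20, Theorem 6.7].

Other positive results on unions also fix the dimension. In the PAC model with unary coding, Abe [1] treated dimensions 1 and 2, and Kopczyński and To [14] treated every fixed dimension. With binary coding, Abe showed that prediction is as hard as for DNF formulas. Markgraf, Stan and Lin [16] learn binary-coded unions of boxes of fixed dimension via membership and equivalence queries. González, Hermo and Lin [9] learn binary-coded unions of one-dimensional residue classes with a common point via equivalence and subset queries. They report knowing no polynomial algorithm for general unions of residue classes in binary.

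Call a representation *simple* if the periods of each of its linear sets are linearly independent. The linear sets may overlap, and every semilinear set has a simple representation [8]. Let $\sigma(S)$ be the least binary size of a simple representation of $S$. Using only Takada's two types of queries, we obtain the following.

- One deterministic procedure identifies every semilinear set $S\subseteq\mathbb N^k$ in time $(k+\sigma(S))^{O(1)}$, with an absolute constant in the exponent. It outputs a smallest simple representation (Theorem 5.2).
- If targets and queries are coded in unary, a $t$-periods set with a representation of size $m$, simple or not, is learnable in time $k^{O(1)}m^{O(d^2)}$, where $d=\min(t,k)$ (Theorem 5.4).
- In the first result, $\sigma(S)$ cannot be replaced by the least binary size of an arbitrary representation, even for $k=2$. In the second, the exponent of $m$ must grow at least linearly with $d$. Both lower bounds are unconditional (Theorem 5.6).

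The closest methods come from Boolean learning. Bshouty et al. [5] learn circuits in randomized polynomial time by using restricted subset and superset queries as an NP oracle. Balcázar, Castro and Guijarro [3] showed that polynomially many proper subset and superset queries suffice for DNF formulas. Köbler and Lindner [13] made this polynomial in time with an external $\Sigma_3^p$ oracle, and in [12] they used a $\Sigma_2^p$ oracle for equivalence queries.

Two further difficulties arise here. A linear set with a nonzero period is infinite, so a counterexample to a subset query cannot be found by fixing its bits one at a time. Also, circuits cannot be submitted as queries, and no external oracle is available.

Section 2 fixes notation. Section 3 computes counterexamples from yes/no answers. Section 4 shows that the teacher of any infinite target can serve as a $\Sigma_2^p$ oracle. Section 5 contains the learning procedures and the lower bounds, and Section 6 returns to grammars.

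## 2. Preliminaries

For $c\in\mathbb Z^r$ and a finite list $P$ of vectors in $\mathbb Z^r$, let
$$L(c;P)=\Big\{c+\sum_{p\in P}\lambda_pp\ \Big|\ \lambda_p\in\mathbb N\Big\}.$$
We call $c$ the *constant* and the members of $P$ the *periods*. We also regard $P$ as a matrix with the periods as columns. A *representation* is a finite union of such expressions with all vectors in $\mathbb N^k$. Zero periods and repetitions in it are discarded, and we use the same letter for the set it represents. The unit vectors are $e_1,e_2,\dots$, and intervals consist of integers.

The *binary size* of a representation is the length of the bit string listing its entries in binary, with delimiters. There are fewer than $2^{m+1}$ representations of binary size at most $m$. Each has at most $m$ vectors, with entries below $2^m$. The *unary size* is the sum of all entries, as in [20]. Membership in a simple representation is decidable in polynomial time by linear algebra.

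Throughout, $S\subseteq\mathbb N^k$ is the unknown set and $k$ is known. For any representation $H$, a *subset query* asks whether $H\subseteq S$, and a *superset query* asks whether $S\subseteq H$. **All queries are restricted.** A membership query is a subset query on one point. Running time includes the time to write the queries.

We use four known facts.

**Proposition 2.1** (Lenstra, Lenstra and Lovász [15, (1.39)]). *Given $z\in\mathbb Q^r$ and a rational $0<\theta<1$, one can find in polynomial time $v\in\mathbb Z^r$ and an integer $q$ with $1\le q\le2^{r^2}\theta^{-r}$ and $\|v-qz\|_\infty\le\theta$.*

**Proposition 2.2** (from the Smith normal form algorithm of Kannan and Bachem [11]). *Given a finite set $V\subseteq\mathbb Z^r$, one can compute in polynomial time a basis of $\mathbb Z^r$ which begins with a basis of $\mathbb Z^r\cap\operatorname{span}V$.*

**Proposition 2.3** (Pottier [17]). *Let $A$ be an integer matrix with $k$ rows, each of $\ell_1$-norm at most $a$. Every nonnegative integer solution of $Ax=0$ is a sum of such solutions of $\ell_1$-norm at most $(1+a)^k$.*

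**Proposition 2.4** (Berman et al. [4]). *For $a_1,\dots,a_N,\tau\in\mathbb N$ in binary, it is $\Pi_2^p$-complete to decide*
$$\forall\xi_1,\dots,\xi_u\in\{0,1\}\ \ \exists\xi_{u+1},\dots,\xi_N\in\{0,1\}:\quad\sum_ia_i\xi_i=\tau.\tag{1}$$

## 3. Finding counterexamples via restricted queries

Positive counterexamples are easy to find. The next lemma is a binary-search form of the idea behind Takada's procedure *FP*.

**Lemma 3.1.** *Given a representation $H$ and an integer $B\ge1$, one can find via superset queries a point of $(S-H)\cap[0,B)^k$, or learn that there is none. The time is polynomial in $k$, $\log B$ and the binary size of $H$.*

**Proof.** The query on $H\cup\bigcup_iL(B_ie_i;e_1,\dots,e_k)$ is answered *no* exactly when $S-H$ meets $\prod_i[0,B_i)$. Start with all $B_i=B$. If the answer is *no*, minimize $B_1,\dots,B_k$ in turn by binary search, keeping that answer. By minimality, a point of $S-H$ in the final box must be $(B_1-1,\dots,B_k-1)$. □

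For negative counterexamples we need several lemmas. A *test* for $Y\subseteq\mathbb N^d$ decides whether a given linear subset of $\mathbb N^d$ meets $Y$. Suppose that $L(c;P)$ meets $Y$ and $p\in P$. With $\ell$ tests we can replace $p$ by $\ell p$, and $c$ by a suitable $c+\alpha p$ with $0\le\alpha<\ell$, so that the set still meets $Y$. Doing this for every period is called *refining by $\ell$*.

**Lemma 3.2.** *Given a test for a nonempty $Y\subseteq\mathbb N^d$ and a rational $0<\varepsilon<1$, one can find, in time polynomial in $d$ and the binary size of $\varepsilon$, either a point of $Y$ or a rational vector $u$ with $\|u\|_1=1$ such that some $y\in Y$ satisfies*
$$\|y\|_1>1/\varepsilon,\qquad\big\|\,y/\|y\|_1-u\,\big\|_1\le\varepsilon.\tag{2}$$

**Proof.** We maintain a set $L(c;p_1,\dots,p_d)$ which meets $Y$ and whose periods have a common $\ell_1$-norm $\rho$. Initially it is $\mathbb N^d$.

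In one step, first refine by $d$, updating $c$. Some point of $Y$ now has the form $c+d\sum_i\lambda_ip_i$. If $\lambda_j$ is the largest coefficient, this point equals
$$c+\sum_{i\ne j}\lambda_i(p_j+dp_i)+\Big(d\lambda_j-\sum_{i\ne j}\lambda_i\Big)p_j,$$
and the last coefficient is nonnegative. Hence the point lies in
$$L(c+\alpha p_j;\ p_j+dp_1,\dots,p_j+dp_d)$$
for some $0\le\alpha\le d$. Test all pairs $(j,\alpha)$ and keep a set that meets $Y$.

A step multiplies $\rho$ by $d+1$ and the differences between periods by $d$. So after $O(d\log(4/\varepsilon))$ steps we have a set $L(c;P)$ with $\|p_i-p_1\|_1\le\varepsilon\rho/2$ for all $i$. Put $u=p_1/\rho$.

Now refine by 2 repeatedly, until the periods have norm greater than $(4\|c\|_1+1)/\varepsilon$, where $c$ remains the constant of $L(c;P)$. If the new constant lies in $Y$, output it. Otherwise some $y=c+z\in Y\cap L(c;P)$ has norm greater than this bound. Then
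$$\big\|y-\|y\|_1u\big\|_1\le2\|c\|_1+\varepsilon\|z\|_1/2\le\varepsilon\|y\|_1.\qquad\square$$

Fix $m\ge\max(k,\sigma(S))$ and a linear set $L(c_0;P_0)\not\subseteq S$ of binary size at most $m$, with $r\ge1$ periods. We seek a point of
$$X=\{x\in\mathbb N^r\mid c_0+P_0x\notin S\}.$$
One subset query provides a test for $X$.

Let $\bigcup_{i=1}^nL(c_i;P_i)$ be a smallest simple representation of $S$, so $n\le m$. Choose a nonsingular square submatrix of $P_i$ using all its columns. Let $D_i$ be the absolute value of its determinant, with $D_i=1$ if $P_i$ is empty. By Cramer's rule there is an integer affine map $\mu_i$ such that $c_0+P_0x\in L(c_i;P_i)$ exactly when
$$\mu_i(x)\ge0,\qquad P_i\mu_i(x)=D_i(c_0+P_0x-c_i),\qquad\mu_i(x)\equiv0\pmod{D_i}.$$
Write the first two conditions as $f(x)\ge0$ for $f$ in a finite set $F_i$ of integer affine forms. Let $F_0$ consist of the coordinate forms. For $x\in\mathbb Z^r$, membership in $X$ is then the condition
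$$\bigwedge_{f\in F_0}f(x)\ge0\ \ \wedge\ \ \bigwedge_{i=1}^n\neg\Big(\bigwedge_{f\in F_i}f(x)\ge0\ \wedge\ \mu_i(x)\equiv0\ (\mathrm{mod}\ D_i)\Big).\tag{3}$$

Put $F=\bigcup_{i=0}^nF_i$ and $Q=\prod_iD_i$, and let $f^\circ$ denote the linear part of $f$. The numbers $D_i$ and all coefficients of the forms, including constant terms, are bounded in absolute value by an integer $h=2^{m^{O(1)}}$ computable from $m$. The learner knows $h$, but neither $F$ nor $Q$.

We shall find, one at a time, directions in which $X$ extends to infinity. Rounding successive directions so as to preserve the signs of all small forms is an idea of Frank and Tardos [7]. In their setting the vector to be rounded is given, whereas we can only make tests.

Let $V=(v_1,\dots,v_j)$ be a sequence of linearly independent vectors of $\mathbb Z^r$. The *$V$-sign* of $f$ at $x$ is the sign of the first nonzero number among
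$$f^\circ(v_1),\ \dots,\ f^\circ(v_j),\ f(x),$$
and is zero if there is none. Define $X_V\subseteq\mathbb Z^r$ by (3), with signs replaced by $V$-signs. For empty $V$ we have $X_V=X$.

Let $\Gamma=\mathbb Z^r\cap\operatorname{span}V$. Let $I$ be the set of coordinates in which some $v_i$ is nonzero, and let $Z_V=\{x\in\mathbb Z^r\mid x_i\ge0\text{ for }i\notin I\}$. The $V$-signs are constant on cosets of $\Gamma$, and
$$X_V\subseteq Z_V,\qquad X_V+Q\Gamma=X_V.$$

**Lemma 3.3.** *Let $V$ with $X_V\neq\emptyset$ and an integer $D\ge1$ be given. Each of the following can be done in polynomial time.*

(a) *Given a finite $E\subseteq\mathbb Z^r$, find $w\in D\Gamma$ with this property: if $e\in E$, $f\in F$, and some $f^\circ(v_i)$ is nonzero, then $f(e+w)$ and $f^\circ(e+w)$ both have the sign of the first nonzero $f^\circ(v_i)$.*

(b) *Given $K=L(c;P)$ with constant and periods in $Z_V$ and with $K+D\Gamma=K$, decide via one subset query whether $K$ meets $X_V$.*

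**Proof.** (a) From $h$, compute an integer $\nu\ge1$ bounding all $|f^\circ(v_i)|$, $|f(e)|$ and $|f^\circ(e)|$. Put $T=2\nu+1$ and $w=D\sum_iT^{j+1-i}v_i$. In the resulting sum for $f^\circ(w)$, the first nonzero term is at least twice as large in absolute value as all later terms together. So it determines the sign, and $|f^\circ(w)|\ge T/2>\nu$.

(b) Apply (a) to $E=\{0,c\}\cup P$ and put
$$K'=L\big(c+w;\ \{w\}\cup\{p+w\mid p\in P\}\big)\subseteq K.$$
On $K'$, signs and $V$-signs coincide, so $K'\cap X=K'\cap X_V$. The coordinates in $I$ have positive $V$-sign because $X_V\ne\emptyset$, and $w$ vanishes outside $I$. Hence the constant and periods of $K'$ lie in $\mathbb N^r$. Finally, if $x\in K\cap X_V$, then $x+\lambda Qw\in K'\cap X_V$ for all large integers $\lambda$. Thus $K$ meets $X_V$ if and only if $K'$ meets $X$, which we can test. □

**Lemma 3.4.** *Let $q_0=2^{r^2}(2rh)^r$. Given $V$ with $X_V\ne\emptyset$, one can find via subset queries either a point of $X$, or an integer vector $v\notin\operatorname{span}V$ with $\|v\|_\infty\le q_0$ and $X_{(V,v)}\ne\emptyset$. The time is polynomial in $m$ and the binary size of $V$.*

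**Proof.** Apply Proposition 2.2 to the coordinates in $I$, and append the vectors $e_i$ with $i\notin I$. This gives a basis $b_1,\dots,b_j,g_1,\dots,g_d$ of $\mathbb Z^r$ in which $b_1,\dots,b_j$ is a basis of $\Gamma$.

The set $Z_V$ is linear: its periods are these basis vectors and the negatives of those supported on $I$. A linear set with periods $g$ and $-g$ is the union of the two sets obtained by deleting one of them. So by Lemma 3.3(b) we can choose the signs of the $g_i$ supported on $I$, one at a time, so that
$$Y=\{y\in\mathbb N^d\mid Gy+\Gamma\text{ meets }X_V\},\qquad G=(g_1,\dots,g_d),$$
is nonempty. The same lemma provides a test for $Y$.

If $d=0$, we know the only point of $Y$. Otherwise let $\pi$ be the orthogonal projection onto $V^\perp$. The matrix $\pi G$ has independent columns. From a rational left inverse, compute a rational $0<\eta\le1$ such that $\|\pi Gu\|_\infty\ge\eta$ whenever $\|u\|_1=1$. Put
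$$\gamma=\max_i\|g_i\|_1,\qquad\varepsilon=\frac{\eta}{4q_0h\gamma},$$
and apply Lemma 3.2.

*Case 1: we obtain a vector $u$.* Put $z=\pi Gu/\|\pi Gu\|_\infty$. Proposition 2.1 gives $v$ and $1\le q\le q_0$ with $\|v-qz\|_\infty\le1/(2rh)$. Then $\|v\|_\infty\le q_0$. Also $v\cdot z\ge1/2$, so $v\notin\operatorname{span}V$.

Take $y$ as in (2) and $x\in(Gy+\Gamma)\cap X_V$. We claim that $x\in X_{(V,v)}$. The $V$-sign and the $(V,v)$-sign of $f\in F$ can differ only if $f^\circ$ vanishes on $V$ and $f^\circ(v)\ne0$. Suppose $f^\circ(v)\ge1$; the negative case is symmetric. Then $f^\circ(qz)\ge1/2$, and so
$$f^\circ(Gu)=f^\circ(\pi Gu)\ge\eta/(2q_0)=2h\gamma\varepsilon.$$
By (2),
$$f^\circ(x)=f^\circ(Gy)\ge\|y\|_1(2h\gamma\varepsilon-h\gamma\varepsilon)>h.$$
Thus $f(x)>0$ and the two signs agree. This proves the claim.

*Case 2: we obtain a point $y\in Y$.* Put $B=mr$ and $D=(B!)^{\lceil\log_2h\rceil}$. Starting from $Gy+\Gamma$, split the current coset along one $b_i$ and by one factor $\ell\le B$ of $D$ at a time. Use Lemma 3.3(b) to keep a part meeting $X_V$. After polynomially many queries we have a coset $x_1+D\Gamma$ meeting $X_V$.

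Apply Lemma 3.3(a) to $E=\{x_1+D\sum_i\tau^ib_i\mid\tau\in[0,B]\}$, and parametrize the coset by
$$x(\xi)=x_1+w+D\sum_i\xi_ib_i,\qquad\xi\in\mathbb Z^j.$$
Call $i\in[1,n]$ *active* if all forms in $F_i$ have nonnegative $V$-sign on this coset. Then $x(\xi)\in X_V$ exactly when $\mu_i(x(\xi))\not\equiv0\pmod{D_i}$ for every active $i$.

Let $i$ be active. Since the coset meets $X_V$, some row of the $i$th congruence fails for some $\xi$ modulo some prime power $\ell^e$ dividing $D_i$. This row has the form
$$D\,\alpha\cdot\xi\equiv\beta\pmod{\ell^e}.$$
Suppose that it has a solution. Then its left side is not constant modulo $\ell^e$, so $\ell^e\nmid D$. As $e\le\log_2h$, this forces $\ell>B$. Divide by the largest power of $\ell$ that divides all entries of $\alpha$. We find that every solution satisfies a fixed congruence $\alpha'\cdot\xi\equiv\beta'\pmod\ell$ with $\alpha'\not\equiv0$.

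A nonzero polynomial of degree at most $j$ has at most $j$ roots modulo $\ell$. Hence each active $i$ excludes at most $j$ of the $B+1$ choices $\xi=(\tau,\tau^2,\dots,\tau^j)$ with $\tau\in[0,B]$. Since $nj\le B$, some point of $E+w$ lies in $X_V$. By the choice of $w$ it lies in $X$, and we find it by testing the points of $(E+w)\cap\mathbb N^r$. □

**Theorem 3.5.** *There is a deterministic procedure NEG which, given $m\ge\max(k,\sigma(S))$ and a representation $H$ of binary size at most $m$, either reports correctly that $H\subseteq S$ or outputs a point of $H-S$. It makes only subset queries and runs in time polynomial in $m$.*

**Proof.** Find a linear set $L(c_0;P_0)$ of $H$ not contained in $S$, if there is one. If it has no periods, output $c_0$. Otherwise start with empty $V$ and apply Lemma 3.4 repeatedly, appending each new vector to $V$. At most $r$ vectors can be appended, so we reach some $x\in X$ and output $c_0+P_0x$. The bound $q_0$ does not depend on $V$, so every application takes time polynomial in $m$. □

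Fix a polynomial $\beta$ with natural coefficients such that all outputs of *NEG* lie in the box $\Omega_m=[0,2^{\beta(m)})^k$. Let $\mathscr R_m$ be the set of simple representations of binary size at most $m$.

**Corollary 3.6.** *For $m\ge k$, two members of $\mathscr R_m$ which agree on $\Omega_m$ represent the same set.*

**Proof.** Run *NEG* on each with the other as the target. □

## 4. Deciding quantified sentences via superset queries

Inclusion of semilinear sets is $\Pi_2^p$-hard in dimension 1 (Huynh [10]), and so is universality (Chistikov and Haase [6]). We need a reduction of this kind in which the left side is an *unknown* set that we cannot choose.

**Lemma 4.1.** *Suppose that $S$ is infinite and $m\ge\max(k,\sigma(S))$ is given. Then a sentence (1) can be decided via superset queries in time polynomial in $m$ and its length.*

**Proof.** By adding dummy universal variables, assume that $u\ge m$ and $a_1=\dots=a_m=0$. Put $w_i=2^{i-1}$ for $i\le u$, and $w_i=0$ otherwise. Call $y\in[0,2^u)$ *good* if some $\xi\in\{0,1\}^N$ satisfies $\sum w_i\xi_i=y$ and $\sum a_i\xi_i=\tau$. If (1) is true, every $y$ is good. If it is false, there are $2^m$ consecutive values none of which is good.

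Put
$$K=N+2^u,\qquad B=1+\tau+K(1+\max_ia_i),\qquad\theta=\tau+\sum_{i=1}^NB^i.$$
For a prime $\ell$, let $D$ be the least power of $\ell$ with $D\ge B^{N+1}$. Let $L\subseteq\mathbb N$ be the linear set with constant 0 and periods
$$D(1+\xi w_i)+(B^i+\xi a_i)\qquad(1\le i\le N,\ \xi\in\{0,1\}).$$

For $y\in[0,2^u)$, we claim that $z_y=\theta+D(N+y)$ lies in $L$ exactly when $y$ is good. If $y$ is good, take one period for each $i$. Conversely, since $z_y<DK$, a sum of periods equal to $z_y$ has fewer than $K$ terms. Their parts $B^i+\xi a_i$ therefore add in base $B$ without carries, to a total below $D$. That total must be $\theta$. So each index $i$ occurs exactly once and $\sum a_i\xi_i=\tau$. Comparing multiples of $D$ gives $\sum w_i\xi_i=y$.

Let $H_\ell$ be the union of $L$, the points $\theta+Di$ with $0\le i<N$, the set $L(\theta+DK;D)$, and the set $\{x\mid x\not\equiv\theta\pmod D\}$. The last set is the union of the residue classes $\theta+\alpha\ell^e$ modulo $\ell^{e+1}$, where $1\le\alpha<\ell$ and $\ell^e<D$. So $H_\ell$ has size polynomial in $\ell$, $m$ and the length of (1), and
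$$\mathbb N-H_\ell=\{z_y\mid y\text{ is not good}\}.$$

For each coordinate $i$ and each of the first $m+1$ primes $\ell$, ask whether $S\subseteq\{x\in\mathbb N^k\mid x_i\in H_\ell\}$. If (1) is true, all answers are *yes*.

Suppose that (1) is false. Since $S$ is infinite, its projection on some coordinate contains a progression $c+p\mathbb N$ with $c<2^m$ and $1\le p<2^m$. One of our primes $\ell$ does not divide $p$. For this $\ell$, any $2^m$ consecutive numbers $z_y$ cover all residues modulo $p$, and all exceed $c$. Hence the progression is not contained in $H_\ell$, and some answer is *no*. □

The learner thus has a $\Sigma_2^p$ oracle, and by prefix search it can find witnesses for true $\Sigma_2^p$ statements. We use the oracle through the following form of the hashing method of Sipser [18] and Stockmeyer [19].

**Lemma 4.2.** *For a Boolean circuit $C(y,x,z)$, put $\operatorname{val}(y)=\max_x|\{z\mid C(y,x,z)=1\}|$. With a $\Sigma_2^p$ oracle, one can find $y$ with $\operatorname{val}(y)\le(1+\delta)\min\operatorname{val}$ in deterministic time polynomial in $|C|$ and $1/\delta$.*

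**Proof.** Let $\mu=\min\operatorname{val}$. The oracle handles the case $\mu=0$ directly, so assume $\mu\ge1$. Let $x$ have $a$ bits and $z$ have $\ell$ bits. Put $s=a+\ell+1$ and $Z_{y,x}=\{z\mid C(y,x,z)=1\}$.

For $b\ge0$, consider this statement: there are $y$ and linear maps $h_1,\dots,h_s:\mathbb F_2^\ell\to\mathbb F_2^b$ such that, for every $x$ and every $z\in Z_{y,x}$, some $h_i$ separates $z$ from all other elements of $Z_{y,x}$. A failure of separation is witnessed by $x$, $z$ and $s$ colliding elements, so the statement is in $\Sigma_2^p$.

Any witness $y$ has $\operatorname{val}(y)\le s2^b$. Conversely, if $\operatorname{val}(y)\le2^{b-1}$, random maps fail on a given pair $(x,z)$ with probability at most $2^{-s}$, so suitable maps exist. A witness for the least possible $b$ therefore has value at most $4s\mu$.

Apply this to the circuit $\bigwedge_{i=1}^eC(y,x,z_i)$, whose value is $\operatorname{val}(y)^e$. The ratio becomes $(4(a+e\ell+1))^{1/e}$, which is at most $1+\delta$ for a polynomially large $e$. □

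## 5. Learning semilinear sets via queries

### 5.1. Learning in polynomial time of the binary size

Fix $m$, and write $\Omega=\Omega_m$, $|\Omega|=2^\omega$, $a=\omega+1$ and $b=2a$. An *approximant* is a set
$$M=\Omega\cap\bigcap_{i=1}^a\bigcup_{j=1}^bR_{ij},\qquad R_{ij}\in\mathscr R_m.$$
These are the depth-three approximate majorities of Bshouty et al. [5]. An approximant need not have a small representation, so we never submit it as a query. We compare it with $S$ by trying to cover it from inside with members of $\mathscr R_m$.

**Lemma 5.1.** *Let nonempty sets $\mathscr V\subseteq\mathscr R_m$ and $Y\subseteq\Omega$ be given by circuits. With a $\Sigma_2^p$ oracle one can compute in polynomial time*

(a) *an approximant $M$ such that, for each $x\in\Omega$, at most $(1-\frac1{4b})|\mathscr V|$ members of $\mathscr V$ disagree with $M$ at $x$;*

(b) *a set $T\subseteq Y$ of at most $3(m+1)$ points such that every $R\in\mathscr R_m$ containing $T$ satisfies $|Y-R|\le|Y|/2$.*

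**Proof.** (a) Choose the $R_{ij}$ independently and uniformly from $\mathscr V$. If $x$ lies in at least half of the members of $\mathscr V$, then $\Pr[x\notin M]\le a2^{-b}\le2^{-a}$. If $x$ lies in at most a fraction $\frac1{2b}$ of them, then $\Pr[x\in M]\le2^{-a}$. Since $|\Omega|<2^a$, some $M$ avoids all these events. At every point it disagrees with at most $(1-\frac1{2b})|\mathscr V|$ members. Apply Lemma 4.2 with $\delta=\frac1{4b}$ to the predicate $C(M,x,R)$ saying that $R\in\mathscr V$ and $R$ disagrees with $M$ at $x$.

(b) We use the usual $\varepsilon$-net argument. Let $T$ consist of $3(m+1)$ independent uniform points of $Y$. A fixed $R$ with $|Y-R|>|Y|/4$ contains $T$ with probability below $(3/4)^{3(m+1)}<2^{-(m+1)}$. So some $T$ is contained in no such $R$. Apply Lemma 4.2 with $\delta=1$ to the predicate $C(T,R,z)$ saying that $R\in\mathscr R_m$, $T\cap Y\subseteq R$ and $z\in Y-R$. Output $T\cap Y$. □

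The procedure *LEARN* in Fig. 1 keeps a list of labelled examples, initially empty. Let $\mathscr V$ be the set of members of $\mathscr R_m$ consistent with the list. To *restart with $x$* means to add $x$ to the list with its correct label and return to step 2.

> **Procedure** *LEARN*$(m)$
>
> 1. By Lemma 3.1, collect points of $S\cap[0,(m+1)2^m)^k$ until $m+1$ are found or none remains. If there are at most $m$, output them and halt.
> 2. Compute $M$ for $\mathscr V$ by Lemma 5.1(a).
> 3. For each $i$, apply Lemma 3.1 to $\bigcup_jR_{ij}$ and $\Omega$. If a point $x$ is found, restart with $x$.
> 4. Put $H:=\emptyset$. While $Y:=M-H$ is nonempty:
>    - (i) Compute $T$ for $Y$ by Lemma 5.1(b).
>    - (ii) Make membership queries on $T$. If some $x\in T$ is not in $S$, restart with $x$.
>    - (iii) Find $R\in\mathscr R_m$ with $T\subseteq R$ and $R\cap\Omega\subseteq M$.
>    - (iv) Run *NEG* on $R$. If it outputs $x$, restart with $x$. Otherwise put $H:=H\cup R$.
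> 5. Output a smallest $R\in\mathscr R_m$ with $R\cap\Omega=M$.

*Fig. 1. The procedure LEARN.*

**Theorem 5.2.** *There is a deterministic procedure which, given only $k$, identifies every semilinear set $S\subseteq\mathbb N^k$ via restricted subset and restricted superset queries in time $(k+\sigma(S))^{O(1)}$. It outputs a simple representation of $S$ of binary size $\sigma(S)$.*

**Proof.** First suppose that $m\ge\max(k,\sigma(S))$. If $S$ is finite, its simple representations have no periods, and step 1 outputs a smallest one. If $S$ is infinite, the box in step 1 contains $m+1$ points of a progression in $S$. So from step 2 on, Lemma 4.1 supplies a $\Sigma_2^p$ oracle.

If step 3 ends without a restart, then $S\cap\Omega\subseteq M$. On reaching step 4(iii) we also have $T\subseteq S$. A smallest simple representation of $S$ therefore meets both requirements of that step. Finding some $R$ that meets them is a $\Sigma_2^p$ search.

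Each completed pass through the loop at least halves $|Y|$, so the loop makes at most $\omega+1$ passes. If it ends without a restart, then $M\subseteq H\subseteq S$, and hence $M=S\cap\Omega$. Step 5 is again carried out by $\Sigma_2^p$ searches. By Corollary 3.6 its output is a smallest simple representation of $S$.

Every restart occurs at a point of $\Omega$ where $S$ and $M$ disagree. This is clear in steps 3 and 4(ii). In step 4(iv), *NEG* is applied to a representation of size at most $m$, so its output lies in $(R\cap\Omega)-S\subseteq M-S$. By Lemma 5.1(a), each restart multiplies $|\mathscr V|$ by at most $1-\frac1{4b}$. Since $\mathscr V$ always contains a representation of $S$, there are at most $4b(m+1)$ restarts. Thus *LEARN*$(m)$ halts within $p(m)$ steps, for a fixed polynomial $p$.

Now run *LEARN*$(m)$ for $m=k,k+1,\dots$, abandoning each run after $p(m)$ steps. Accept an output only if it belongs to $\mathscr R_m$ and both queries on it are answered *yes*. No run with $m<\sigma(S)$ is accepted, and the run with $m=\max(k,\sigma(S))$ is. □

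### 5.2. Learning under unary coding

The preceding procedure writes large numbers in its queries. We now keep all the conventions of [20], including unary queries. The next lemma is a variant of the normal form in [14], with rank in place of dimension.

**Lemma 5.3.** *Let $L(c;P)$ have unary size at most $m$, and let $P$ have rank at most $d$. Then $L(c;P)$ is a union of sets $L(c';P')$ with $P'\subseteq P$ linearly independent and $\|c'\|_1\le m^{d+1}$.*

**Proof.** Write $x\in L(c;P)$ as $c+P\lambda$, with $\lambda$ the lexicographically least nonnegative integer solution. Put $P'=\{p\mid\lambda_p\ge m^d\}$. If $P'$ were dependent, it would satisfy a nontrivial integer relation whose nonzero coefficients are, up to sign, minors of order at most $d$. These are at most $m^d$ in absolute value, so adding or subtracting the relation would give a smaller solution. Hence $P'$ is independent. With $c'=c+\sum_{p\notin P'}\lambda_pp$, we have $x\in L(c';P')\subseteq L(c;P)$. □

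**Theorem 5.4.** *Let $d\ge1$ be given. Suppose that $S$ has a representation of unary size at most $m$, where $m\ge2$, in which each set of periods has rank at most $d$. Then $\sigma(S)\le km^{O(d^2)}$. Moreover, $S$ can be identified in time $k^{O(1)}m^{O(d^2)}$ via queries on simple representations written in unary.*

**Proof.** The set $S$ lies in at most $m+1$ affine subspaces of dimension at most $d$. Each projects injectively on at most $d$ coordinates. So a product of intervals of $B$ integers contains at most $(m+1)B^d$ points of $S$.

Using Lemma 3.1, list the $m^{O(d^2)}$ points of $W=S\cap[0,2m^{d+1}]^k$. For each $c\in W$, there are at most $(m+1)^{d+1}$ vectors $p\in[0,m]^k$ with $c+p\in W$. For each independent set $P'$ of at most $d$ such vectors, ask whether $L(c;P')\subseteq S$. By Lemma 5.3 the union of the accepted sets is $S$. This gives both bounds. As $m$ is unknown, try $m=2,3,\dots$ until the superset query on the union is answered *yes*. □

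A $t$-periods set satisfies the hypothesis with $d=\min(t,k)$. So Theorem 6.7 of [20] remains true when only one of $t$ and $k$ is fixed.

### 5.3. Lower bounds for queries

Let $n$ be sufficiently large and $b\ge2$. All implied constants below are absolute. Put
$$N=n(b-1),\qquad U=nb^n,\qquad s=\lfloor b^{n/3}\rfloor.$$
Let $W$ be the set of sums of $N$ numbers from $\{0,1,b,\dots,b^{n-1}\}$, with repetitions allowed. Then $[0,b^n)\subseteq W\subseteq[0,U)$. For $U<q\le2U$ and $0\le r<q$, put
$$E_{q,r}=\{t\in\mathbb N\mid t+3U\in r+W+q\mathbb N\}.$$
Since $r+W\subseteq[0,3U)$, we may replace $q\mathbb N$ by $q\mathbb Z$ here. So $E_{q,r}$ consists of $|W|<q$ residue classes modulo $q$.

We consider two settings. In the *binary setting*, $k=2$ and all sizes are binary. In the *unary setting*, $k=n+3$ and all sizes are unary.

**Lemma 5.5.** *In each setting there are a ray $A=\{a(t)=c+tv\mid t\in\mathbb N\}$ in $\mathbb N^k$, a representation $S_0$, and linear sets $L_{q,r}$, all of size $(nb)^{O(1)}$ and with $O(n)$ periods per linear set, such that:*

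(a) *$S_0\supseteq\mathbb N^k-A$, and $S_0\cap A$ is finite;*

(b) *$a(t)\in L_{q,r}$ if and only if $t\in E_{q,r}$;*

(c) *for every representation $H$ of size at most $s$, the set $\{t\mid a(t)\in H\}$ has at most $2^{O(n^2b^2)}$ elements or contains an infinite progression with difference at most $2^s$.*

**Proof.** *Binary setting.* Put
$$a(t)=(3U+t,N),\qquad P_0=\{(0,1),(1,1),(b,1),\dots,(b^{n-1},1)\},$$
and $L_{q,r}=L((r,0);P_0\cup\{(q,0)\})$. Let $S_0$ be the union of $\{(x,y)\mid y\ne N\}$, which takes $N+1$ linear sets, and the sets $L((ib^n,0);P_0)$ for $0\le i<3n$. Then (a) and (b) follow from the definition of $W$.

If a linear set of $H$ meets $A$ and has a period $(g,0)$, we obtain a progression with difference $g\le2^s$. Otherwise every point of $H\cap A$ is a constant plus at most $N$ periods, and there are at most $(s+1)^{N+1}$ such points. This proves (c).

*Unary setting.* For $g\in\mathbb Z^n$ put $\varphi(g)=\sum_ig_ib^{i-1}$. For $0\le x\le3U$, let $\bar x\in[0,3nb]^n$ be the base-$b$ expansion of $x$ with an unrestricted leading digit, so that $\varphi(\bar x)=x$. Let $\mathbf1\in\mathbb N^n$ be the all-ones vector, and write $[\alpha,\beta,g]=(\alpha,\beta,1,g+b\mathbf1)$. Let $L_{q,r}$ have constant $(0,0,0,\bar r)$ and periods
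$$[1,0,-e_1],\quad[0,0,\bar q],\quad[0,1,0],\quad[0,1,e_i]\ (i\le n),\quad[0,0,\pm(be_i-e_{i+1})]\ (i<n),\quad[0,0,0].$$
With $C=13n^2b$, put
$$a(t)=\big(t,\ N,\ C(t+1),\ \overline{3U}+bC(t+1)\mathbf1\big).$$

Suppose that $a(t)\in L_{q,r}$. The first three coordinates show that the first period is used $t$ times, the periods $[0,1,\cdot]$ are used $N$ times, and $C(t+1)$ periods are used in all. Cancel the multiples of $\mathbf1$ and apply $\varphi$. We get $r-t+uq+w=3U$ with $u\in\mathbb N$ and $w\in W$, so $t\in E_{q,r}$.

Conversely, let $t+3U=r+uq+w$. Then $u\le t+3$. Write $w=\varphi(w')$ with $w'\in\mathbb N^n$ and $\|w'\|_1\le N$. The vector
$$g=\overline{3U}-\bar r+te_1-u\bar q-w'$$
satisfies $\varphi(g)=0$ and $\|g\|_\infty\le13nb(t+1)$. Hence
$$g=\sum_{i<n}\gamma_i(be_i-e_{i+1}),\qquad\gamma_i=\sum_{j\le i}g_jb^{j-i-1}\in\mathbb Z,\qquad|\gamma_i|\le\|g\|_\infty.$$
Use the corresponding $t+u+N+\sum_i|\gamma_i|\le C(t+1)$ periods, and add copies of $[0,0,0]$ until there are exactly $C(t+1)$. This yields $a(t)$ and proves (b).

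Since $c_1=0$ and $v_1=1$, the complement of $A$ is the union over $i\ge2$ of the sets $\{x_i>c_i+v_ix_1\}$ and $\{x_i<c_i+v_ix_1\}$. In the coordinates $(x_1,x_i)$, the first is $L((0,c_i+1);(1,v_i),(0,1))$. The second is the union of the sets $L((\alpha,\beta);(1,0),(1,v_i))$ with $\alpha\in\{0,1\}$ and $0\le\beta<c_i+\alpha v_i$. Adding the other unit vectors as periods gives $S_0$ and proves (a).

For (c), let $L(c';P)$ be a linear set of $H$. It contains $a(t)$ exactly when
$$P\lambda-tv+e(c'-c)=0$$
has a nonnegative integer solution $(\lambda,t,e)$ with $e=1$. By Proposition 2.3, such a solution is a sum of solutions with entries at most
$$\Theta=(s+(nb)^{O(1)})^{n+3}=2^{O(n^2\log b)}.$$
If $t>\Theta$, some summand has $e=0$ and a $t$-entry in $[1,\Theta]$. Adding it repeatedly gives an infinite progression. Since $\Theta\le2^s$ for large $n$, (c) follows. □

**Theorem 5.6.** *For all sufficiently large $n$ and all $b\ge2$, in each of the two settings there is a family of targets of size $(nb)^{O(1)}$, with $O(n)$ periods per linear set, such that the following holds. No procedure, even a randomized one of unlimited computing power, identifies each target with probability at least $1/2$ via at most $b^{n/3}$ restricted subset and superset queries of size at most $b^{n/3}$.*

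**Proof.** Let $\Pi=\Omega(U/\log U)$ be the number of primes in $(U,2U]$, and put $J=(nb)^4$. Choose $J$ distinct such primes $q_j$ uniformly, and then independent uniform residues $r_j\in[0,q_j)$. The target is
$$S=S_0\cup\bigcup_{j=1}^JL_{q_j,r_j}.$$
It has two properties.

1. A fixed point lies outside $S$ with probability at most $\rho=e^{-J/(2n)}$. Indeed, given the primes, each $E_{q_j,r_j}$ contains a fixed $t$ independently with probability $|W|/q_j\ge1/(2n)$.
2. If $g\ge1$ is coprime to all $q_j$, then $S$ contains no progression $\{a(t+ig)\mid i\in\mathbb N\}$. Indeed, by the Chinese remainder theorem, infinitely many of the numbers $t+ig$ avoid every $E_{q_j,r_j}$, while $S_0\cap A$ is finite. In particular $S\ne\mathbb N^k$.

Define *default answers* which do not depend on $S$. A superset query on $H$ receives *yes* exactly when $H=\mathbb N^k$. A subset query on $H$ receives *yes* exactly when $H\cap A$ is finite.

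By property 1, the default answer to a superset query is wrong with probability at most $\rho$. Consider a subset query of size at most $s$. By Lemma 5.5(c) and property 1, a default *yes* is wrong with probability at most $2^{O(n^2b^2)}\rho$. By property 2, a default *no* is wrong only if some $q_j$ divides a fixed positive number $g\le2^s$. This has probability at most $sJ/\Pi$.

Fix the random choices of the learner and run it on the default answers. Its queries and its output, if any, are then fixed. A fixed set equals $S$ with probability at most $\rho$, by property 1 and because $S\neq\mathbb N^k$. The true run coincides with this run unless some default answer is wrong. So the probability of success is at most
$$\rho+s\big(2^{O(n^2b^2)}\rho+sJ/\Pi\big)\le2^{O(n^2b^2)}e^{-n^3b^4/2}+O(n^4b^{5-n/3}).$$
This tends to 0 as $n\to\infty$, uniformly in $b\ge2$. Averaging over the learner's random choices completes the proof. □

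Taking $b=2$ gives a lower bound $2^{m^{\Omega(1)}}$ on the time for targets of size $m$ in either setting. Fixing $n$ and letting $b$ grow shows that the exponent of $m$ in Theorem 5.4 must be $\Omega(d)$.

## 6. Applications to parallel computation models

Takada [20, Section 7] converts representations into strictly bounded equal matrix grammars and into bounded commutative grammars. The entries of the vectors become exponents of letters. The Parikh mapping $\psi$ is injective on $a_1^*\cdots a_k^*$ and on commutative words, so inclusion queries on these languages are inclusion queries on their images.

If exponents are written in binary, Theorem 5.2 therefore identifies any such language $M$ over $k$ letters in time polynomial in $k$ and $\sigma(\psi(M))$. If words are written out, Theorem 5.4 gives, for each fixed alphabet, time polynomial in the least unary size of a representation of $\psi(M)$. No bound on the number of periods is needed.

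## 7. Concluding remarks

Restricted subset and superset queries suffice to learn all semilinear sets in time polynomial in the dimension and in the binary size of a simple representation. With arbitrary representations as the measure of size, this is impossible already in the plane.

Theorem 5.2 uses the full strength of the ideal teacher. Some of its queries have dependent periods, and those of Section 4 encode $\Pi_2^p$-hard questions. We have also made no attempt to lower the degree of the polynomial.

Two questions remain. Under unary coding, the best exponent lies between $\Omega(d)$ and $O(d^2)$. Under binary coding, we do not know whether polynomial time is possible when size is measured by representations with a fixed number of possibly dependent periods per linear set.
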